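\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\newcommand{\E}{\mathbb{E}}
\title{Hyper-Systolic Computing on Every Homogeneous Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hyper-systolic method brings together all pairs of $n$ data items,
one per processor, in $O(\sqrt n)$ communication steps, provided that a
shift by a long stride costs one step. We determine the cost when items
can only be copied along the links of a given network, and each
processor sends and receives at most one item per step. On every
connected vertex-transitive network of diameter $D$ the least number of
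steps is $\Theta(\sqrt n+D)$. The constants are absolute, and in
particular independent of the degree. Storage for $O(\sqrt n)$ items
per processor suffices. Thus a homogeneous machine attains
hyper-systolic speed exactly when its diameter is $O(\sqrt n)$. Our
schedules allow different processors to act differently, and the
constant in the upper bound is not effective.
\end{abstract}

\section{Introduction}

Exact $n$-body dynamics requires a function $f(x_i,x_j)$ to be
evaluated on all pairs of $n$ data items. If the items are spread over
$n$ processors, every pair must first be brought to a common processor.
A systolic loop does this in about $n$ steps. Lippert, Seyfried, Bode
and Schilling \cite{LSBS} showed that $O(\sqrt n)$ cyclic shifts are
enough if the shifted copies are kept and the strides are well chosen.

On an actual machine a long stride has to be assembled from short
links. The authors of \cite{LSBS} therefore adapted their strides to
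the hardware. They measured the corrections caused by the network, and
suggested that the method might influence the design of parallel
machines. This leads to the question treated here: which networks
support hyper-systolic speed, and what is the cost on the others?

Earlier work approaches the question from three sides.
\begin{itemize}
\item
If distance is free, the problem is well understood \cite{DRISCOLL}.
A hyper-systolic base is then a difference basis, a notion also used
for bus architectures \cite{KKL}. Every group of order $n$ has one of
size $O(\sqrt n)$ \cite{KL}, and every cyclic group has one of size
$(1+o(1))\sqrt n$ \cite{LLL}. These bounds ignore the cost of moving
between the members of the basis.
\item
On suitable tori the regular base of \cite{LSBS} uses neighbouring
processors only \cite{APE}. It amounts to a decomposition into rows and
columns \cite{MAKINO}. On tree networks, Hu, Koutris and Blanas
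\cite{HKB} determined the optimal link congestion up to a constant
factor. Congestion bounds can be transferred from trees to general
networks \cite{RAECKE}, but logarithmic factors are lost.
\item
Expanders of bounded degree contain complete minors of order $\sqrt n$
\cite{KR,KN}, which provide the necessary pattern of connections. The
proofs depend on expansion, which most networks of interest lack.
\end{itemize}

In this work we answer the question for all \emph{homogeneous}
networks, that is, for all finite connected vertex-transitive graphs.
These include all connected Cayley graphs, with arbitrary generating
sets. There are two evident obstructions: the counting bound of order
$\sqrt n$ from \cite{LSBS}, and the diameter. We prove that, up to an
absolute constant factor, there is no other. Girth, expansion, degree
and the structure of the symmetry group have no further influence.

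The algorithm works on two length scales. On short scales the network
grows fast, and we build rows and columns from random trees. On long
scales it resembles an abelian group, and we find an exact array of
rows and columns in it. The second statement is derived from the
structure theorem of Tessera and Tointon \cite{TT}.

Section~\ref{PROBLEM} defines the problem and states the theorem.
Section~\ref{STANDARD} collects standard facts on data movement.
Section~\ref{ALG} constructs the algorithm. In section~\ref{PERF} we
count its steps, treat many items per processor and give examples. We
end with a summary and an open problem.

\section{The Computational Problem}\label{PROBLEM}

Let $\Gamma$ be a connected graph with $n\ge2$ vertices, the
processors, and with diameter $D$. Processor $i$ holds the item $x_i$
and has to obtain
\begin{equation}\label{TASK}
y_i=\sum_{j\ne i}f(x_i,x_j).
\end{equation}
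In one \emph{step} each processor may send a copy of one item to one
neighbour, and may receive at most one item. Items are indivisible.
Copies may be kept or erased. A schedule is \emph{complete} if at its
end every pair of items is held by some processor. We write $T(\Gamma)$
for the least number of steps of a complete schedule.

As in \cite{LSBS}, a complete schedule evaluates Eq.~\eqref{TASK} in
twice as many steps. Assign each pair to one processor that holds it,
and give every copy of $x_i$ an accumulator for $y_i$. Then run the
schedule backwards on the accumulators, adding wherever a copy was
made.

\begin{theorem}\label{MAIN}
There is an absolute constant $C$ such that every connected
vertex-transitive graph $\Gamma$ with $n\ge2$ vertices and diameter $D$
satisfies
\[
\tfrac14(\sqrt n+D)\le T(\Gamma)\le C(\sqrt n+D).
\]
The upper bound is attained by a schedule in which no processor ever
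holds more than $C\sqrt n$ items. In particular, each processor
evaluates $f$ only $O(n)$ times.
\end{theorem}

The lower bound is immediate. After $T\ge1$ steps a processor holds at
most $T+1$ items. So $n\binom{T+1}2\ge\binom n2$, which gives
$2T\ge T+1\ge\sqrt n$. Two items that start at distance $D$ show that
$2T\ge D$.

From now on $\Gamma$ is vertex-transitive. The letters $c$ and $C$
denote positive absolute constants that may change from line to line.
The constants in $O(\cdot)$ are absolute too.

\section{Standard Data Movements}\label{STANDARD}

A \emph{round of load $m$} is a set of transmissions between neighbours
in which each processor sends at most $m$ items and receives at most
$m$. By K\"onig's edge-colouring theorem it can be performed in $m$
steps.

Let $d$ be the distance in $\Gamma$, and let $\beta(r)$ be the size of
a ball $B(v,r)$. For $j\ge0$ put
\[
P_j(v,w)=\begin{cases}1/\beta(2^j)&\text{if } d(v,w)\le2^j,\\
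0&\text{otherwise.}\end{cases}
\]
This matrix is symmetric and doubly stochastic. A \emph{random
geodesic} is a shortest path chosen uniformly, given its endpoints.
Such paths load a homogeneous network evenly.

\begin{lemma}\label{LOAD}
Let items move at unit speed along a family of random geodesics and
rest on arrival. Suppose that the expected number of geodesics from $v$
to $w$ is at most $\sigma P_j(v,w)$ for all $v,w$. Then the expected
number of items at a given vertex at a given time is at most $\sigma$.
The expected number of geodesics through a given vertex is at most
$2^{j+1}\sigma$.
\end{lemma}
\begin{proof}
We may assume equality in the hypothesis. By transitivity all vertices
then carry the same expected number of items, and the total is
$\sigma n$. For the second claim, sum over the times $0,\dots,2^j$.
\end{proof}

The next lemma is the usual method of random delays \cite{LMR}.

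\begin{lemma}\label{PATHS}
Suppose that items are to be sent along given simple paths of length at
most $\Delta$, and that each vertex lies on at most $L$ of the paths.
Then $O(L+\Delta\log n)$ steps suffice.
\end{lemma}
\begin{proof}
We may assume $1\le\Delta\le n$. Start each item after an independent
uniform delay of $1,\dots,\Delta$ rounds, and advance it by one edge
per round. The number of moving items at a given vertex in a given
round is a sum of independent indicators with mean at most $L/\Delta$.
By Chernoff's bound, for some choice of the delays all $2\Delta$ rounds
have load $O(L/\Delta+\log n)$.
\end{proof}

To pass from expected to actual loads we use the argument of Beck and
Fiala \cite{BF}.

\begin{lemma}\label{ROUND}
Let $Y_1,\dots,Y_m$ be random vectors with non-negative entries. Assume
that each takes finitely many values and that $\|Y_i\|_1\le\Lambda$
always. Then there are values $\xi_i$ of $Y_i$ such that
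$\sum_i\xi_i\le\sum_i\E Y_i+2\Lambda$ in every coordinate.
\end{lemma}
\begin{proof}
Start with the variables $p_{i,\xi}=\Pr[Y_i=\xi]$. Call a variable free
if it lies in $(0,1)$, and suppose that $q>0$ are free. At most $q/2$
of the equations $\sum_\xi p_{i,\xi}=1$ involve a free variable. Call a
coordinate heavy if its entries in the vectors $\xi$ of the free
variables add up to more than $2\Lambda$. Fewer than $q/2$ coordinates
are heavy. So we can move the free variables, preserving these
equations and the heavy coordinates of $\sum p_{i,\xi}\xi$, until one
more variable reaches $0$ or $1$. Repeat until none is free. After a
coordinate has ceased to be heavy, it changes by at most $2\Lambda$.
\end{proof}

For long distances we cannot afford the logarithm in Lemma~\ref{PATHS}.
There we use the following result.

\begin{known}[Leighton, Maggs and Rao \cite{LMR}]\label{THMLMR}
In a directed graph, let packets have prescribed walks of length at
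most $L$, none of which repeats an edge. Suppose that each edge lies on
at most $L$ walks. Then the packets can be delivered in $O(L)$ time
units, with at most one packet crossing each edge per unit, and with
$O(1)$ packets in transit queued at each edge.
\end{known}

\section{The Hyper-Systolic Algorithm on a Homogeneous Network}\label{ALG}

\subsection{Motivation}

On a square torus one sends $\sqrt n$ items along each row and each
column. Every row crosses every column, so all pairs meet. We have to
imitate this in a network that may look like a tree around each vertex.

Suppose that two random connected sets of size about $\sqrt n$ meet
with constant probability. To make \emph{all} pairs meet by repetition
would cost a logarithmic factor. Instead we join a column by a short
path to each row that it has missed. Krivelevich and Nenadov
\cite[Lemma 3.1]{KN} use such repairs for a random walk in an expander.
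We have only a lower bound on the growth of balls, and we must control
the load of every single processor. For this purpose we use trees that
are spread over all dyadic scales.

Row trees will branch $5$ times per scale. Since $5>2^2$, we can prune
them until they hardly overlap. Column trees will branch $3$ times.
Since $3>2$, their length is proportional to their number of leaves.
The repairs are cheap as long as balls grow by a factor larger than
$5\cdot3=15$ per scale.

The remaining networks, which include two-dimensional tori, need an
exact construction. Here the inequality $15<2^4$ helps. Once the growth
exponent has dropped below $4$, there is no room for non-commutative
behaviour on large scales.

\subsection{The algorithm}

A map $\phi$ between metric spaces is an
\emph{$(a,b)$-quasi-isometry} if
$d(v,w)/a-b\le d(\phi v,\phi w)\le a\,d(v,w)+b$ for all $v,w$, and
every point is within distance $b$ of the image. The border between the
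short and the long scales is fixed by the following proposition.

\begin{proposition}\label{SCALE}
There are an absolute integer $K$ and a radius $\rho=2^J$, depending on
$\Gamma$, with the following properties, where $V=\beta(\rho)$.
\begin{enumerate}
\item[(S1)] $\beta(2^j)\ge c\cdot15.4^j$ for $0\le j\le J$, and
$V\le\rho^4$.
\item[(S2)] $\beta(4\rho)\le KV$, and $\beta(m\rho)\le K^mV$ for all
integers $m\ge1$.
\item[(S3)] There is a $(C,C\rho)$-quasi-isometry from a Cayley graph
of a finite abelian group to $\Gamma$.
\end{enumerate}
\end{proposition}

Since $n\ge V\ge c\rho^3$, we have
\begin{equation}\label{SMALL}
\rho=O(\sqrt V),\qquad \rho\log n=O(\sqrt n).
\end{equation}
The algorithm has three stages.
\begin{enumerate}
\item
Choose a maximal set of \emph{centres} at mutual distances larger than
$2\rho$. The disjoint balls $B(z,\rho)$ around the centres are the
\emph{cells}.
\item
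Copy items between the cells until every pair of items is present in
some common cell.
\item
For each cell, bring together all pairs of its items.
\end{enumerate}
The second and third stages have the following costs.

\begin{proposition}\label{BETWEEN}
Stage 2 can be performed in $O(\sqrt n+D)$ steps in such a way that no
processor ever holds more than $C\sqrt{n/V}$ items.
\end{proposition}

\begin{proposition}\label{WITHIN}
Suppose that each processor of $B(o,\rho)$ holds $O(\sqrt{n/V})$ items.
Then all pairs of these items can be brought together in $O(\sqrt n)$
steps, using only processors of $B(o,10\rho)$.
\end{proposition}

By (S2), a ball of radius $m\rho$ contains at most $K^{m+1}$ centres.
So we can colour the centres with $O(1)$ colours in such a way that
balls $B(z,10\rho)$ of one colour are disjoint. Tasks confined to these
balls can therefore be carried out for all centres at the cost of a
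constant factor. We use this without further comment.

\subsection{Group theory and the choice of the cell radius}

We need part of \cite[Theorem 2.3]{TT}, which rests on the work of
Breuillard, Green and Tao \cite{BGT}.

\begin{known}[Tessera and Tointon]\label{THMTT}
For every $K$ there is a constant $C_K$ with the following property.
Let $\Gamma$ be a finite connected vertex-transitive graph with
$\beta(3\rho)\le K\beta(\rho)$ for some integer $\rho\ge C_K$. Then
there is a finite group $G$ acting transitively on a quotient
$\bar\Gamma$ of $\Gamma$ by a group of automorphisms, with vertex
stabilizers of order at most $C_K$. It has a nilpotent subgroup of step
and index at most $C_K$. The elements that move a fixed vertex of
$\bar\Gamma$ by at most $1$ form a generating set $S_G$, and there is a
$(1,C_K\rho)$-quasi-isometry from $\Gamma$ to the Cayley graph of
$(G,S_G)$.
\end{known}

Balls of $\bar\Gamma$ are images of balls of $\Gamma$. Hence
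$|S_G^m|\le C_K\beta(m)$ for all $m$. The passage from a nilpotent to
an abelian group below follows an idea of Breuillard and Tointon
\cite{BT}, namely that powers of commutators have short expressions.

\begin{proof}[Proof of Proposition~\ref{SCALE}]
Put $K=4^{800}$, and let $R_0$ be a large absolute constant. Let $R$ be
the least integer $R\ge R_0$ with $\beta(R)\le R^{3.95}$. At least
$0.005\log_4R$ powers of four lie between $R^{0.99}$ and $R/4$. The
product of $\beta(4\rho)/\beta(\rho)$ over these values of $\rho$ is at
most $R^4$. So for one of them $\beta(4\rho)\le K\beta(\rho)$.

By the minimality of $R$, we have $\beta(r)\ge R_0^{-4}r^{3.95}$ for
all integers $1\le r<R$. Also $2^{3.95}>15.4$ and
$V\le R^{3.95}\le\rho^4$. This proves (S1).

A maximal subset of $B(v,3\rho)$ with mutual distances larger than
$2\rho$ has at most $K$ points. The balls of radius $2\rho$ around them
cover $B(v,3\rho)$. So for $m\ge3$ the balls of radius $(m-1)\rho$
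around them cover $B(v,m\rho)$. This proves (S2).

For (S3), apply Theorem~\ref{THMTT}. The constants in the rest of this
proof do not depend on $R_0$. Let $G_1$ be the nilpotent subgroup and
$q$ its index. By Schreier's rewriting, $U=G_1\cap S_G^{2q-1}$
generates $G_1$, and the inclusion of $(G_1,U)$ in $(G,S_G)$ is a
$(C,C)$-quasi-isometry. We measure length in $G_1$ with respect to $U$.
By (S2), the number of elements of length $O(\rho)$ is
$O(V)=O(R^{3.95})$. Since $\rho^4\ge R^{3.96}$, we may choose $R_0$ so
large that, for the implied constants which occur below,
\begin{equation}\label{FEW}
\text{fewer than $\rho^4/6$ elements have length $O(\rho)$.}
\end{equation}

Let $G_1,G_2,\dots$ be the lower central series, and fix $k\ge2$ not
exceeding the step. The abelian group $G_k/G_{k+1}$ is generated by the
commutators $g=[s_1,\dots,s_k]$ with $s_i\in U$. Modulo $G_{k+1}$ the
commutator is multiplicative in each argument, and it is trivial if an
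argument lies in $G_2$. Write $m=m_1m_2+m_0$ with all $m_i=O(\sqrt m)$.
Then $g^m$ is represented by
\[
g_m=[s_1^{m_1},s_2^{m_2},s_3,\dots,s_k]\,[s_1^{m_0},s_2,\dots,s_k],
\]
which has length $O(\sqrt m)$.

We claim that $g$ has order less than $\rho^2$ in $G_k/G_{k+1}$.
Otherwise consider the elements $s_1^is_2^jg_m$ with $0\le i,j<\rho$
and $0\le m<\rho^2$. If two of them coincide, then
$s_1^{i-i'}s_2^{j-j'}\in G_2$. Inserting this element as the first or
the second argument of the commutator gives $g^{i-i'}=g^{j-j'}=1$
modulo $G_{k+1}$. So $i=i'$ and $j=j'$, and then $m=m'$. We have found
$\rho^4$ elements of length $O(\rho)$, contrary to \eqref{FEW}.

Now choose such commutators $g^{(1)},g^{(2)},\dots$ until they generate
$G_k/G_{k+1}$, each outside the subgroup generated by its predecessors.
Let $o_i$ be the order of $g^{(i)}$ modulo that subgroup, so that
$2\le o_i<\rho^2$. Every element of $G_k/G_{k+1}$ is uniquely a product
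of powers of the $g^{(i)}$ with exponents in $[0,o_i)$.

Suppose that $\sum_i\sqrt{o_i}\ge4\rho$. Then there are two disjoint
sets of indices on each of which $\rho\le\sum\sqrt{o_i}<2\rho$. The sum
of $l$ numbers, each at least $\sqrt2$, is at most
$l\,2^{-(l-1)/2}\le3/2$ times their product. So
$\prod o_i\ge4\rho^2/9$ on each set. The two sets together give at
least $16\rho^4/81$ elements of length $O(\rho)$, again contrary to
\eqref{FEW}.

Hence $\sum_i\sqrt{o_i}<4\rho$, and every element of $G_k/G_{k+1}$ has
a representative of length $O(\rho)$. As the step is bounded, every
element of $G_2$ has length $O(\rho)$. So $G_1\to G_1/G_2$ is a
$(1,C\rho)$-quasi-isometry. Inverting and composing the three
quasi-isometries proves (S3).
\end{proof}

\subsection{Data movement near a cell}

\begin{lemma}\label{LOCAL}
The following tasks can be performed within $B(o,10\rho)$.
\begin{enumerate}
\item[(a)] Suppose that copies are to be delivered between prescribed
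vertices of $B(o,8\rho)$, and that each vertex is the source of at most
$\sigma$ and the destination of at most $\sigma$ copies. This takes
$O(\rho\sigma+\rho\log n)$ steps.
\item[(b)] Suppose that at most $KV$ items lie in $B(o,6\rho)$, at most
$K$ on each vertex. They can be moved into $B(o,\rho)$, at most $K$ to
each vertex, in $O(\rho)$ steps and with $O(1)$ items in transit at
each vertex.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) As in \cite{VB}, send each copy through an independent uniform
vertex of $B(o,\rho)$, along two random geodesics. By (S2), each half
satisfies the hypothesis of Lemma~\ref{LOAD} with $j=J+4$ and with
$C\sigma$ in place of $\sigma$. By Chernoff's bound the paths can be
chosen so that each vertex lies on $O(\rho\sigma+\log n)$ of them. Now
apply Lemma~\ref{PATHS} to each half.

(b) Send each item to a uniform vertex of $B(o,\rho)$ along a random
geodesic. The expected movement is a fractional flow in the layered
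network whose nodes are the pairs (vertex, time), with times
$0,\dots,7\rho$. By (S2) and Lemma~\ref{LOAD} it puts at most $C$ units
on each node. It puts at most $K$ units on each node of the last layer.
We may take $C$ to be an integer. So there is an integral flow with the
same supplies and bounds, supported on the same arcs. It describes
$7\rho$ rounds of load $C$.
\end{proof}

\subsection{A regular array of cells}

Let $N\le n/V$ be the number of centres. Join two centres if their
distance is at most $5\rho$, and call the resulting graph $X$. It has
bounded degree. Every vertex of $\Gamma$ is within distance $2\rho$ of
a centre. Following a geodesic in strides of length $\rho$, we obtain
$d_X(z,z')\le\lceil d(z,z')/\rho\rceil$.

Let $A$ be the abelian group of (S3), written additively. Follow the
quasi-isometry by a map to a nearest centre, and call the result
$\psi:A\to X$. Let $S$ be the ball of radius $C\rho$ around $0$ in $A$,
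with $C$ large. Let $\|\cdot\|$ be the word length with respect to $S$,
and $D_A$ its maximum. Then (S3) has the following consequences.
\begin{enumerate}
\item[(A1)] $d_X(\psi a,\psi b)\le C\|a-b\|$.
\item[(A2)] If $\psi a=\psi b$, then $a-b\in S$.
\item[(A3)] Every vertex of $X$ is within distance $C$ of $\psi(A)$,
and $D_A\le C(D/\rho+1)$.
\end{enumerate}
By (A2), each fibre of $\psi$ has at most $|S|$ elements. Choose one
point in each non-empty fibre. By (A3) there are at least $cN$ such
points $a$. By (A1) each element lies in $O(1)$ of the sets $a+S$.
Hence
\begin{equation}\label{SIZE}
cN|S|\le|A|\le N|S|.
\end{equation}
The set $S+S$ meets $O(1)$ fibres. So there is a set $F\subseteq S+S$
with $|F|=O(1)$ and $S+S\subseteq F+S$. Writing $mF$ for the $m$-fold
sumset, we get by induction
\begin{equation}\label{COVER}
a+S\subseteq\|a\|F+S\qquad\text{for all }a\in A.
\end{equation}

The next lemma finds a scale $k$ up to which $A$ contains a square
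grid, and beyond which it looks like a line.

\begin{lemma}\label{FLAT}
There are $e_1,e_2\in F$ and an integer $k\ge1$ such that
\begin{enumerate}
\item[(i)] the $k^2$ sets $48(ie_1+je_2)+S$ with $0\le i,j<k$ are
disjoint;
\item[(ii)] every element of $A$ is within distance $O(k)$ of the line
$\ell=\{ie_1:|i|\le4D_A\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write an element of length $D_A$ as $\sum_{e\in F}m_ee+s$, with
$s\in S$, integers $m_e\ge0$, and $\sum m_e$ minimal. This is possible
by \eqref{COVER}. Let $k_1=m_{e_1}$ be the largest coefficient. Then
$D_A\le2|F|k_1+1$. For $0\le i\le k_1$ we may rewrite $ie_1+s$ by
\eqref{COVER}. So minimality gives $\|ie_1\|\ge i$.

Next write every $a\in A$ as $i_0e_1+\sum_{e\in F}m_ee+s$, where now
$i_0\in\mathbb Z$ and the cost $|i_0|/4+\sum m_e$ is minimal. The cost
is at most $D_A$. Let $k_2$ be the largest coefficient $m_e$ in any of
these representations, and let $e_2$ be the corresponding element $e$.
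For $0\le j\le k_2$ and $i\in\mathbb Z$ we have
\[
je_2+s\in-ie_1+\|ie_1+je_2\|F+S.
\]
Minimality therefore gives $\|ie_1+je_2\|\ge j-|i|/4$. For
$|i|\le k_1$ we also have $\|ie_1+je_2\|\ge|i|-2j$, because
$\|e_2\|\le2$. Add three times the first inequality to the second.
Using the symmetry $a\mapsto-a$, we obtain
\[
\|ie_1+je_2\|\ge(|i|+|j|)/16\qquad(|i|\le k_1,\ |j|\le k_2).
\]
Put $k=1+\lfloor\min(k_1,k_2)/48\rfloor$. The points $48(ie_1+je_2)$ in
(i) are then at mutual distances at least $3$, which proves (i). Since
$k_2\le D_A\le2|F|k_1+1$, we have $k_2=O(k)$. Every $a$ is within
distance $2|F|k_2+1$ of $i_0e_1\in\ell$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{BETWEEN}]
Assign each item to a centre within distance $2\rho$. The items of a
centre form its \emph{parcel}, of size at most $KV$. By
Lemma~\ref{LOCAL}(b) all parcels can be loaded into their cells in
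$O(\rho)$ steps. In a further $O(\rho)$ steps one parcel can be passed
along every directed edge of $X$. Put $L=\sqrt N+D/\rho$. By
\eqref{SMALL}, $\rho L=O(\sqrt n+D)$. So we may use $O(L)$ such
exchanges.

\emph{The array.} Let $W$ be the union of the sets in
Lemma~\ref{FLAT}(i). Then $|W|=k^2|S|$ and $|W-W|\le4k^2|F||S|$. Take a
maximal family of disjoint translates of $W$. Its size $M$ satisfies
$M|W|\le|A|\le M|W-W|$. Put $p=\lfloor\sqrt M\rfloor$. By \eqref{SIZE},
\[
c\sqrt N\le pk\le\sqrt N.
\]
Label $p^2$ of the translates as $b_{\alpha\alpha'}+W$ with
$1\le\alpha,\alpha'\le p$. Form the $pk\times pk$ array whose entry in
row $(\alpha,i)$ and column $(\alpha',j)$ is
\[
b_{\alpha\alpha'}+48(ie_1+je_2).
\]
The sets $a+S$ belonging to different entries $a$ are disjoint. So by
(A2) different entries are mapped to different centres. Each row and
each column consists of $p$ \emph{segments} of $k$ entries, and
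consecutive entries of a segment are at distance at most $96$.

Divide the parcels into $pk$ classes of size $O(\sqrt N)$. We shall
send class $m$ to the images of all entries in row $m$ and in column
$m$. The cell of entry $(m,m')$ keeps the classes $m$ and $m'$. Then
every pair of items shares a cell, and each processor keeps
$O(\sqrt N)=O(\sqrt{n/V})$ items.

\emph{The routes.} Consider the parcel of a centre $z$. Fix $a_z\in A$
with $d_X(z,\psi a_z)\le C$. Choose a uniform point of $a_z+S$. For
each of the $2p$ segments of the parcel, choose a uniform point among
the $k|S|$ points within distance $1$ of that segment. Call these
$2p+1$ points \emph{terminals}. Summed over all parcels, the expected
number of terminals at a given point of $A$ is
\begin{equation}\label{TERM}
O\Big(\frac1{|S|}\Big)+O\Big(\frac{\sqrt N}{k|S|}\Big)
=O\Big(\frac{\sqrt N}{k|S|}\Big).
\end{equation}

Independently, give the parcel a line $b+\ell$ with $b$ uniform in $A$.
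By Lemma~\ref{FLAT}(ii) we can fix, for each $a\in A$, a path $\pi(a)$
of length $O(k)$ from $0$ to $a+\ell$. Join each terminal $u$ to the
line by the path $u+\pi(b-u)$. The element $b-u$ is uniform and
independent of $u$. So by \eqref{TERM} the expected number of these
paths through a given point is $O(\sqrt N/|S|)$. By \eqref{SIZE} and
(A3), the expected number of lines through a given point is at most
$N(8D_A+1)/|A|=O(L/|S|)$.

Apply $\psi$ to the segments, the paths and the line of the parcel, and
take a neighbourhood of large constant radius in $X$. By (A1) the
result is connected and contains $z$. Its size is $O(pk+D_A)=O(L)$.
Each fibre of $\psi$ has at most $|S|$ points and contains at most one
entry of the array, and $X$ has bounded degree. Hence each centre lies
in $O(L)$ of these random sets in expectation. By Lemma~\ref{ROUND},
applied to their indicator vectors, we can choose the sets so that each
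centre actually lies in $O(L)$ of them.

Let each parcel walk once around a spanning tree of its set, starting
and ending at its own centre. The walk repeats no directed edge. By
Theorem~\ref{THMLMR} all walks can be completed in $O(L)$ exchanges,
with $O(1)$ parcels in transit in each cell.
\end{proof}

\subsection{Rows inside a cell}

We turn to Proposition~\ref{WITHIN}. If $V$ is bounded by an absolute
constant, then so is $\rho$. In that case there are $O(\sqrt n)$ items,
and we send them to $o$ one by one. So we may assume that $V$, and
hence $J$, is large.

A \emph{random $b$-ary tree} is generated as follows. A node of level
$j$ at the vertex $v$ has $b$ children of level $j-1$, placed
independently and uniformly in $B(v,2^j)$. Each child is joined to its
parent by a random geodesic, called a \emph{link of level $j$}. If the
root has level at most $J$, then every leaf is reached from the root
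along links of total length less than $2\rho$. Put
\[
Q_i=P_iP_{i-1}\cdots P_1,\qquad Q_0=I.
\]
Let $H$ be the largest integer with $25^H\le V$, and let $t=5^H$. Then
$\sqrt V/5<t\le\sqrt V$, and $H\le J$ by (S1).

\begin{lemma}\label{ROWS}
There are between $t/2$ and $t$ subtrees of $5$-ary trees in
$B(o,3\rho)$, called \emph{rows}, with the following properties. Here
$\chi_a(v)$ counts certain designated leaves of row $a$ at the vertex
$v$.
\begin{enumerate}
\item[(R1)] Each vertex lies on at most $6$ links in all. In particular
$\sum_a\chi_a(v)\le6$.
\item[(R2)] $\|\chi_a\|_1\ge ct$.
\item[(R3)] $\|Q_iP_j\chi_a\|_2^2\le Ct\cdot0.33^{\max(i,j)}$ for
$0\le i,j\le J$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $t$ independent random $5$-ary trees, with roots of level $H$
uniform in $B(o,\rho)$. Stop them at a large constant level $h<H$,
fixed below. Only nodes of level $h$ will be called leaves.

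\emph{Pruning.} Call a link $e$ of level $j$ \emph{bad} if it shares a
vertex of $\Gamma$ with a link of level at least $j$ that has no tree
node in common with $e$. We estimate the probability of this event.

Doubly stochastic matrices do not increase the largest point
probability of a distribution. So if some ancestor of $e$, possibly its
upper node, has point probabilities at most $\sigma$, then by
Lemma~\ref{LOAD} the link $e$ contains a given vertex with probability
at most $2^{j+1}\sigma$. The links of level at least $j$ below a node
of level $i$ contain at most
\[
\sum_{l=j}^i5^{i-l+1}2^{l+1}\le17\cdot5^i(2/5)^j
\]
vertices. So the other trees contribute at most $17V(2/5)^j$ vertices.
Taking $\sigma=1/V$, we see that they make $e$ bad with probability at
most $34(4/5)^j$.

Now let $e'$ be a link of level at least $j$ in the same tree, with no
node in common with $e$. Let $u_j$ be the upper node of $e$, and let
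$u_{j+1},\dots,u_H$ be its ancestors. Let $u_i$ be the lowest of these
nodes that has $e'$ below it. Then $i>j$. Condition on the path $e'$
and the position of $u_i$. If $e'$ is not the link $u_iu_{i-1}$, then
$u_{i-1}$ is still uniform in a ball of radius $2^i$. If $e'$ is that
link, then $i\ge j+2$, and $u_{i-2}$ is uniform in a ball of radius
$2^{i-1}$. In both cases we may take $\sigma=1/\beta(2^{i-1})$. By
(S1), the links of the same tree make $e$ bad with probability at most
\[
\sum_{i=j+1}^H\frac{17\cdot5^i(2/5)^j\,2^{j+1}}{\beta(2^{i-1})}
\le C(4/5)^j.
\]

Delete every bad link and everything below it. Choose $h$ so large that
each leaf is deleted with probability at most $1/8$. Then each tree
keeps at least half of its $5^{H-h}$ leaves with probability at least
$3/4$. Any two surviving links through a given vertex have a node in
common. In a forest this forces all of them to share one node, which
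proves (R1).

\emph{Spreading.} Let $\chi$ count the leaves of one tree before
pruning, and let $m=\max(i,j)$. The matrix $Y=(Q_iP_j)^{\top}Q_iP_j$ is
a product of doubly stochastic matrices, one of which is $P_m$. So it
is doubly stochastic, with entries at most $1/\beta(2^m)$.

Consider two leaves at $v$ and $w$ whose lowest common ancestor has
level $l>h$. Given $v$, the point probabilities of $w$ are at most
$1/\beta(2^l)$. So $\E\,Y(v,w)\le1/\beta(2^{\max(l,m)})$. Each leaf has
at most $5^l$ such partners. Including the pairs of equal leaves, we
get
\[
\E\|Q_iP_j\chi\|_2^2
\le t\sum_{l=0}^H\frac{5^l}{\beta(2^{\max(l,m)})}
\le Ct\,(5/15.4)^m.
\]
Since $5/15.4<0.33$, the sum
$\sum_{i,j}0.33^{-\max(i,j)}\|Q_iP_j\chi\|_2^2$ has expectation at most
$Ct$. By Markov's inequality a tree satisfies (R3) with probability at
least $3/4$. Pruning preserves (R3).

Each tree thus satisfies (R2) and (R3) with probability at least $1/2$.
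Fix an outcome in which at least half of the trees do, and keep those.
\end{proof}

\subsection{Columns inside a cell}

The rows are now fixed. Each item will receive a column of its own,
drawn from the following distribution.

At each vertex of $B(o,6\rho)$ place an independent Poisson number of
roots of level $J$, with mean $3^{-J}/t$. From each root grow a random
ternary tree down to level $0$. This forest lies in $B(o,8\rho)$. The
expected number of its nodes of level $i$ at any vertex is at most
$3^{-i}/t$. Let $\tau(v)$ be the number of its leaves at $v$. For
$v\in B(o,4\rho)$ we have $\E\tau(v)=1/t$, because $Q_J$ is doubly
stochastic and every possible root of a leaf at $v$ lies in
$B(o,6\rho)$.

We measure the contact of the forest with row $a$ on the scale $2^j$ by
\[
Z_{a,j}=\sum_{v,w}\tau(v)P_j(v,w)\chi_a(w),\qquad0\le j\le J.
\]
The function $P_j\chi_a$ is supported in $B(o,4\rho)$. So by (R2) the
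mean $\mu_a=\E Z_{a,j}=\|\chi_a\|_1/t$ is at least $c$, and it does
not depend on $j$.

\begin{lemma}\label{CONTACT}
$\Pr[Z_{a,j}<\mu_a/2]\le C\cdot8^{-j}$.
\end{lemma}
\begin{proof}
Put $\varphi=P_j\chi_a$ and $Z=Z_{a,j}$. The variance of the compound
Poisson variable $Z$ is the expected sum of $\varphi(v)\varphi(v')$
over the ordered pairs of leaves that belong to a common tree. A node
of level $i$ at the vertex $u$ is the lowest common ancestor of at most
$9^i$ such pairs. Each of them contributes $(Q_i\varphi)(u)^2$ in
expectation. Hence by (R3)
\[
\operatorname{Var}Z\le\frac1t\sum_{i=0}^J3^i\|Q_i\varphi\|_2^2
\le C\sum_{i\ge0}3^i\,0.33^{\max(i,j)}\le C\cdot0.99^j.
\]
The contributions of the trees to $Z$ are non-negative. So the
inequality $e^{-s}\le1-s+s^2/2$ for $s\ge0$ gives
$\E e^{-\lambda Z}\le
\exp(-\lambda\mu_a+\frac12\lambda^2\operatorname{Var}Z)$ for
$\lambda\ge0$. It follows that
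\[
\Pr[Z<\mu_a/2]\le\exp\Big(-\frac{\mu_a^2}{8\operatorname{Var}Z}\Big)
\le\exp(-c\cdot1.01^j)\le C\cdot8^{-j}.\qedhere
\]
\end{proof}

For each row $a$ take the least $j$ with $Z_{a,j}\ge\mu_a/2$, if there
is one. Choose a pair $(v,w)$ with probability
$\tau(v)P_j(v,w)\chi_a(w)/Z_{a,j}$, and add a random geodesic from $v$
to $w$. We call it a \emph{repair of level $j$}. The forest together
with its repairs is a \emph{column}. Since $t\le4^J$, the probability
that some row gets no repair is at most $C\cdot2^{-J}\le1/4$.

The forest is determined by finitely many independent Poisson
variables, one for each possible tree. Both $\tau(v)$ and $Z_{a,j-1}$
are increasing functions of them. By Harris's correlation inequality
and Lemma~\ref{CONTACT}, for $j\ge1$,
\[
\E\big[\tau(v)\,\mathbf 1\{Z_{a,j-1}<\mu_a/2\}\big]\le C\,8^{-j}/t.
\]
A repair of level $j\ge1$ requires both $Z_{a,j-1}<\mu_a/2$ and
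$Z_{a,j}\ge\mu_a/2$. For $j=0$ we use only $\E\tau(v)\le1/t$. So for
every $j$ the expected number of repairs of level $j$ from $v$ to $w$
is at most
\[
\sum_a\frac2{\mu_a}\,\chi_a(w)P_j(v,w)\,\frac{C\,8^{-j}}t
\le\frac{C\,8^{-j}}t\,P_j(v,w),
\]
by (R1). The expected number of links of level $j$ from $v$ to $w$ is
at most $3^{1-j}P_j(v,w)/t$. Let $\nu_j(v)$ be the number of links and
repairs of level $j$ through $v$. Lemma~\ref{LOAD} gives
\begin{equation}\label{NU}
\E\,\nu_j(v)\le C\,(2/3)^j/t.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{WITHIN}]
There are $O(\sqrt{nV})$ items.

\emph{Filling the rows.} Divide the items evenly among the rows, and
divide the $O(\sqrt n)$ items of each row evenly among its leaves. By
(R1) and (R2), each vertex is the destination of $O(\sqrt{n/V})$ items.
By Lemma~\ref{LOCAL}(a) and \eqref{SMALL}, copies can be delivered in
$O(\sqrt n)$ steps.

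Each row is the image of a tree of degree at most $6$ and depth
$O(\rho)$. Pipe its items up to the root, and then down to all leaves,
with one item per edge and round. This takes $O(\sqrt n+\rho)$ rounds,
which have load $O(1)$ by (R1). Now every leaf of a row holds all items
of that row.

\emph{Choosing the columns.} Associate with a column the vector that
has the entries $(5/4)^j\nu_j(v)$ for all $j$ and $v$, and also, for
all $v$, the entry $\rho$ times the number of roots at $v$. By
\eqref{NU} their expectations are at most $C(5/6)^j/t$ and $1/t$
respectively. The entries vanish outside $B(o,8\rho)$. So by (S2) their
sum has expectation at most $CV/t\le C\sqrt V$.

Condition on the event that this sum is at most $\Lambda=4C\sqrt V$ and
that every row has a repair. The event has probability at least $1/2$,
so the expectations at most double. Only finitely many columns remain
possible. Apply Lemma~\ref{ROUND} with one such vector for each item.
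We obtain a column for each item such that every entry, summed over all
items, is
\[
O(\sqrt{nV}/t)+2\Lambda=O(\sqrt n).
\]
Thus each vertex carries $O(\sqrt n/\rho)$ roots, and it lies on
$O((4/5)^j\sqrt n)$ links and repairs of level $j$. Moreover, each
column has at most $\Lambda/\rho$ roots.

\emph{Filling the columns.} Send each item from its original position
to all roots of its column. Each vertex is the source of
$O(\sqrt{n/V}\,\Lambda/\rho)=O(\sqrt n/\rho)$ copies. So by
Lemma~\ref{LOCAL}(a) and \eqref{SMALL} this takes $O(\sqrt n)$ steps.
Then use the links of levels $J,\dots,1$, and afterwards the repairs,
one level at a time. By Lemma~\ref{PATHS} and \eqref{SMALL} the number
of steps is
\[
\sum_{j=0}^JO\big((4/5)^j\sqrt n+2^j\log n\big)=O(\sqrt n).
\]
Every item has now reached a leaf of every row, where it has met all
items of that row.
\end{proof}

\section{Performance}\label{PERF}

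\subsection{Steps and storage}

Stage 1 needs no communication. Stage 2 takes $O(\sqrt n+D)$ steps and
leaves $O(\sqrt{n/V})$ items on each processor, by
Proposition~\ref{BETWEEN}. Stage 3 applies Proposition~\ref{WITHIN} to
all cells, one colour at a time, and takes $O(\sqrt n)$ steps. In this
stage a processor receives only $O(\sqrt n)$ items, and it keeps them
all. The schedule is complete, because every pair of items shares a
cell after stage 2. This proves Theorem~\ref{MAIN}.\qed

\subsection{Coarse grained limit}

In applications each processor holds many items. The diameter term then
does not disappear through pipelining.

\begin{corollary}
Let each processor of a connected vertex-transitive network hold
$g\ge1$ items. Then the least number of steps that brings together all
pairs of the $gn$ items is $\Theta(g(\sqrt n+D))$, with absolute
constants.
\end{corollary}
\begin{proof}
For the upper bound, treat the $g$ items of a processor as one block.
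For the lower bound, $n\binom{T+g}2\ge\binom{gn}2$ gives
$T\ge g(\sqrt n-1)$. Further, two items that start at distance $D$ must
be transmitted at least $D$ times in total. Every item has the same
number of such partners, so the average item is transmitted at least
$D/2$ times. A step contains at most $n$ transmissions. Hence
$T\ge gD/2$.
\end{proof}

\subsection{Examples}

On a ring the theorem returns the systolic order $n$. On an $a\times b$
torus with $a\ge b$ it gives the order $a$. On hypercubes,
cube-connected cycles, wrapped butterflies and all other homogeneous
networks of logarithmic diameter it gives $\sqrt n$, whatever their
girth. A ring equipped with any set of fast strides attains the order
$\sqrt n$ exactly when every offset is a signed sum of $O(\sqrt n)$
available strides.

Homogeneity cannot be dropped. A complete binary tree has diameter
$O(\log n)$. But all items from one of its two halves must reach the
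root, so $T\ge(n-1)/2$.

\section{Discussion}

\paragraph{Summary}
We have determined, up to an absolute constant factor, the number of
next-neighbour steps needed to bring together all pairs of items on any
connected vertex-transitive network. It is $\sqrt n+D$. The schedule
has the same orders of storage and arithmetic per processor as the
hyper-systolic algorithm of \cite{LSBS}.

\paragraph{Conclusions}
For exact pair interactions, evaluated by copying items, the order of
the communication time on a homogeneous machine is decided by its size
and its diameter alone. Any wiring of diameter $O(\sqrt n)$ is, up to a
constant, as good as a complete network. It needs only $O(n^{3/2})$
transmissions in all, even when every single hop is counted.

Two limitations should be stated. First, our constant is not effective,
because the constant in Theorem~\ref{THMTT} is not, and the
construction is not meant for direct implementation. Second, the
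schedule is of MIMD type: different processors may use different links
in the same step. A schedule of the original form, in which one array
is shifted uniformly, corresponds on a Cayley graph to a walk whose
vertices form a difference basis of the group. We do not know whether
every finite Cayley graph has such a walk of length $O(\sqrt n+D)$.

\end{document}
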